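# Adaptive Bayesian multivariate density estimation with arbitrary mixture weights: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Bayesian estimation of a multivariate density by location mixtures of normals whose atoms are i.i.d. and whose weights have an arbitrary distribution. The posterior convergence rate is governed by one quantity, the prior cost of breaking the unit stick slowly into the given weights. For smooth densities with exponential tails we bound the rate in terms of this cost, and we prove a converse in the Hellinger distance that is sharp up to logarithmic factors. This gives a necessary and sufficient condition on the weights for adaptation at the minimax rate, and the exact exponent when the condition fails. No upper bounds on the tails of the base measure or of the covariance prior are needed.

## 1 Introduction

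Posterior convergence rates for Dirichlet mixtures of normals were first derived by Ghosal and van der Vaart [8, 9], building on the general theory of [7]. Kruijer, Rousseau and van der Vaart [12] showed that univariate finite mixtures adapt to unknown smoothness. Shen and Ghosal [16] treated Dirichlet and finite mixtures on $\mathbb R^d$ and obtained the rate $n^{-\beta/(2\beta+d)}(\log n)^t$ at $\beta$-smooth densities with exponential tails. Shen, Tokdar and Ghosal [17] extended this to full covariance matrices and anisotropic smoothness.

Many other laws for the weights are in use, including Pitman–Yor [14], generalized gamma [13], geometric [6] and exchangeable stick-breaking weights [11]. Scricciolo [15] gave upper bounds on $L_p$-rates for univariate Pitman–Yor and normalized inverse Gaussian mixtures. Bariletto and Walker [1] recently proved consistency for univariate mixtures with general weights. The rate proofs in [16, 17] need two special properties: the weights must come close to any prescribed probability vector, and a short truncation must carry almost all the mass. Either property can fail. To our knowledge, no necessary and sufficient condition on the weights has been given.

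We give such a condition for an arbitrary law of the weights. Call a breaking of the unit stick *slow* if each break removes one of the weights and takes at most a fraction $1/N$ of what remains. Let $\Gamma(N,\delta)$ be the least $M$ such that, with prior probability at least $e^{-M}$, at most $M$ slow breaks reduce the stick to length $\delta$ or less. Up to logarithmic factors, the posterior rate solves
$$\Gamma(\epsilon^{-d/\beta},\epsilon^2)=n\epsilon^2 .$$
Theorem 1 is the upper bound and Theorem 2 is the converse. For example, geometric weights have a single random parameter and yet adapt to every $\beta$, while equal weights have the exact exponent $\beta/(4\beta+d)$. We do not optimize the power of $\log n$, and for the Dirichlet process we do not improve the powers in [16, 17].

Several ingredients are borrowed. Discretization by moment matching comes from [8, 9], and bias-corrected mixing densities from [4, 12, 17]. Showing that the posterior, rather than the prior, excludes small bandwidths is also the strategy of [1], although our argument is different. Lower bounds by comparison of prior masses are due to Castillo [3]. Slow breaking is a relative of Kakeya's classical criterion for subsums of a series, and we exploit it through the greedy rule of list scheduling.

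Section 2 fixes the notation and the conditions on the true density, and Section 3 states the theorems. Section 4 relates $\Gamma$ to the prior mass of small balls. The theorems are proved in Section 5, and the remaining proofs are in the Appendix.

## 2 Notations and assumptions

### 2.1 Notations

The observations $X_1,\dots,X_n$ are i.i.d. with density $f_0$ on $\mathbb R^d$, and $\mathbb P_n$ is their empirical measure. The distributions with densities $f_0,f_*,p$ are denoted by $P_0,P_*,P$. Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density and $p_{F,\Sigma}=\int\phi_\Sigma(\cdot-\mu)\,dF(\mu)$. Matrix inequalities refer to the positive semidefinite order. For $k\in\{0,1,\dots\}^d$ we use the multi-index symbols $|k|$, $k!$, $z^k$ and $D^k$.

The Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$ satisfies $h^2\le\|p-q\|_1\le 2h$. For every set $A$,
$$\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|\le h(p,q),\qquad P(A)\le 2Q(A)+2h^2(p,q).\tag{2.1}$$
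Put $\mathcal K(f_0,\epsilon)=\{p:P_0\log(f_0/p)\le\epsilon^2,\ P_0\log^2(f_0/p)\le\epsilon^2\}$. The posterior has *rate* $\epsilon_n$ at $f_0$ if $\Pi(h(p,f_0)>\epsilon_n\mid X_1,\dots,X_n)\to0$ in probability. This implies the rate $2\epsilon_n$ in $L_1$.

The letters $c,C$ denote positive constants that may change from line to line, and $\lesssim$ hides such a constant. When $\epsilon$ is a small parameter we put $\ell=\log(1/\epsilon)$. We write $A\preccurlyeq B$ if $A\le\ell^CB$ for all small $\epsilon$.

### 2.2 Assumptions on the true density

Fix $\beta>0$.

- **(C1) Smoothness:** For every small $\sigma>0$ there is a probability measure $Q_\sigma$ with $h(f_0,p_{Q_\sigma,\sigma^2I})\le\sigma^\beta\log^C(1/\sigma)$.
- **(C2) Tail decay:** For some $\tau>0$, $f_0(x)\le C\exp(-c\|x\|^\tau)$ for all $x$.

**Remark 1** The local Hölder and integrability conditions of [17] give $h(f_0,p_{Q_\sigma,\sigma^2I})\lesssim\sigma^\beta$, by Theorem 3 there. The conditions of [16] give the same bound, by Proposition 1 there. So the isotropic classes of both papers satisfy (C1) and (C2).

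One density will suffice for the converse. Let $\psi(y)=\exp\{-1/(1-y^2)\}$ for $|y|<1$ and $\psi(y)=0$ otherwise. Define
$$g(y)=1+\frac14\sum_{j\ge1}j^{-2}2^{-j\beta}\cos(2^jy),\qquad u=\frac{\psi g}{\int\psi g},\qquad f_*(x)=\prod_{i=1}^du(x_i).\tag{2.2}$$
The Weierstrass series $g$ is $\beta$-Hölder, and $1/2\le g\le3/2$. Hence $f_*$ is a compactly supported $\beta$-Hölder density. Lemma 3 shows that it satisfies (C1).

## 3 Main results

The prior $\Pi$ is the law of $p_{F,\Sigma}$ with $F=\sum_jw_j\delta_{\mu_j}$, where the following three components are independent.

- The weights $w_1\ge w_2\ge\dots\ge0$ sum to one and have an **arbitrary** law $W$.
- **(P1)** The atoms $\mu_j$ are i.i.d. from a distribution $H$ whose density is at least $c\exp(-C\|x\|^{a_0})$ for some $a_0>0$.
- **(P2)** The covariance matrix has a law $G$ such that, for some $\kappa>0$ and all small $\sigma,\eta>0$,
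$$G\{(1-\eta)\sigma^2I\le\Sigma\le\sigma^2I\}\ge c\,\eta^C\exp(-C\sigma^{-\kappa}).$$

Ranking the weights does not change the law of $F$. Condition (P1) holds for normal and Student base measures. Condition (P2) holds with $\kappa=1$ for inverse gamma priors on the coordinate bandwidths, and with $\kappa=2$ for inverse Wishart priors [17, Section 2.2].

For $N\ge2$, $0<\delta\le1/2$ and an integer $M$, let $\mathcal S(N,\delta,M)$ be the set of weight sequences from which one can select $m\le M$ terms $v_1,\dots,v_m$, with distinct indices and in any order, such that
$$v_j\le R_{j-1}/N\quad(1\le j\le m),\qquad R_m\le\delta,\qquad\text{where }R_j=1-v_1-\dots-v_j.\tag{3.1}$$
With $\min\emptyset=\infty$, define
$$\Gamma(N,\delta)=\min\{M:W(\mathcal S(N,\delta,M))\ge e^{-M}\},\qquad\Gamma_\beta(\epsilon)=\Gamma(\epsilon^{-d/\beta},\epsilon^2).$$
The function $\Gamma$ is nondecreasing in $N$ and nonincreasing in $\delta$. It is at least $N/2$, because each $v_j\le1/N$.

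One degenerate situation has to be excluded.

- **(C3)** At least one of the following holds.
  - (i) $P_0\ne H*N(0,\Sigma)$ for every singular $\Sigma\ge0$.
  - (ii) For some $c_0>0$, $W(w_1+\dots+w_m<c_0)\le e^{-c_0m}$ for all large $m$.

Part (i) excludes only a finite-dimensional family of densities and places no restriction on $W$.

**Theorem 1** *Assume (C1)–(C3), (P1) and (P2). If $\epsilon_n\to0$ and*
$$\Gamma_\beta(\epsilon_n)+\epsilon_n^{-\kappa/\beta}\le n\epsilon_n^2$$
*for all large $n$, then the posterior has rate $\epsilon_n(\log n)^t$ at $f_0$, for a constant $t$ that does not depend on $W$.*

For the Dirichlet process, (C3)(ii) holds and $\Gamma_\beta(\epsilon)\preccurlyeq\epsilon^{-d/\beta}$; see Section 5.5. Up to the power of $\log n$, Theorem 1 then returns the rate $n^{-\beta/(2\beta+\max(d,\kappa))}$ of [17].

**Remark 2** Condition (C3) cannot be omitted. For $H=P_0=N(0,I)$ there are laws $W$ and $G$ for which (P2) holds and $\Gamma_\beta(\epsilon)\preccurlyeq\epsilon^{-d/\beta}$ for every $\beta$, but the posterior is inconsistent. The construction is in the Appendix.

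The next theorem shows that no weaker condition on $W$ suffices.

**Theorem 2** *Assume (P1) and (P2), and let $\beta>0$ and $\gamma\ge\kappa/\beta$. For every law $W$, the following are equivalent.*

*(a) $\Gamma_\beta(\epsilon)\preccurlyeq\epsilon^{-\gamma}$.*

*(b) At every $f_0$ satisfying (C1)–(C3), the posterior has rate $n^{-1/(2+\gamma)}(\log n)^t$ for some $t$.*

*(c) At the density $f_*$ of (2.2), the posterior has rate $n^{-1/(2+\gamma)}(\log n)^t$ for some $t$.*

In particular, let $\kappa\le d$ and take $\gamma=d/\beta$. The posterior attains $n^{-\beta/(2\beta+d)}$ up to logarithmic factors for every $\beta>0$ **if and only if**, for each $A>0$, there is a $C$ with
$$\Gamma(N,N^{-A})\le N(\log N)^C\quad\text{for all large }N.$$

The function $\Gamma$ is usually easy to compute. We consider five families.

1. *Stick-breaking.* The weights are $V_j\prod_{i<j}(1-V_i)$. We allow any infinite exchangeable sequence $V_j\in(0,1)$ with $\Pr(x/2\le V_1\le x)\ge\exp\{-\log^C(1/x)\}$ for small $x$. This includes the geometric case $V_j\equiv V_1$. We also allow the Pitman–Yor case of independent $V_j\sim\mathrm{Be}(1-a,\alpha+ja)$, with $0\le a<1$ and $\alpha>-a$.
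2. *Finite Dirichlet weights.* There are $k$ weights with a $\mathrm{Dir}(\alpha,\dots,\alpha)$ law. For some $q\ge1$ and all large $k$, the prior $\pi$ of $k$ satisfies $ck^q\le-\log\pi(k)\le k^q(\log k)^C$.
3. *Equal weights.* There are $k$ weights equal to $1/k$, and $\pi$ is as in family 2 with $q=1$.
4. *Power-law weights.* Here $w_1+\dots+w_j=1-(1+j/T)^{-1/b}$, where $b>0$ and $T-1$ is exponential.
5. *Tilted stable weights.* Take a Poisson process on $(0,\infty)$ with intensity $ax^{-1-a}dx$, $0<a<1$, and let $T$ be the sum of its points. Reweight its law by a factor proportional to $\exp(-\lambda T^q)$, with $\lambda,q>0$, and divide the points by $T$. Put $1/b=1/a+1/q-1$. The case $q=1$ is the normalized generalized gamma process.

**Corollary 1** *Assume (P1), and (P2) with $\kappa\le d$. At every $f_0$ satisfying (C1)–(C3), the posterior has rate $n^{-\rho}(\log n)^t$, with $\rho$ as in the table. Whenever $\rho<\beta/(2\beta+d)$, no larger exponent is valid at $f_*$. Condition (C3) holds automatically, except possibly for exchangeable sticks.*

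| Family | $\Gamma(N,\delta)$, up to logarithms | $\rho$ |
|---|---|---|
| 1 | $N$ | $\beta/(2\beta+d)$ |
| 2 | $N^q$ | $\beta/(2\beta+qd)$ |
| 3 | $N/\delta$ | $\beta/(4\beta+d)$ |
| 4 | $N\delta^{-b}$ | $\beta/\{2(1+b)\beta+d\}$ |
| 5 | $N+\delta^{-b}$ | $\min\{\beta/(2\beta+d),\,1/(2+2b)\}$ |

The lower bounds concern the Hellinger distance. We claim none for the $L_p$-distances studied in [15].

## 4 Approximation results

The next two propositions bound the prior mass of small balls from both sides. All results of this section are proved in the Appendix.

**Proposition 1** *Assume (C1), (C2), (P1) and (P2). There is an $s>0$, not depending on $W$, such that for all small $\epsilon$,*
$$-\log\Pi\big(\mathcal K(f_0,\epsilon\ell^s)\big)\le\ell^s\{\Gamma_\beta(\epsilon)+\epsilon^{-\kappa/\beta}\}.$$

**Proposition 2** *Assume (P1). There is an $s>0$ such that for all small $\epsilon$,*
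$$\Gamma_\beta(\epsilon\ell^s)\lesssim1-\log\Pi\big(h(p,f_*)\le\epsilon\big).$$

Both statements remain true when $s$ is increased, so we use a common value.

For Proposition 1 we first approximate $f_0$ by a finite mixture with free weights. We then imitate each free weight by placing several of the given weights at nearly the same location.

**Lemma 1** *Assume (C1) and (C2). For small $\epsilon$, put $N=\epsilon^{-d/\beta}$, $\delta=\epsilon^2$, $r=\ell^{2/\tau}$ and $\sigma=\epsilon^{1/\beta}r\ell^2$. There is a probability measure $Q=\sum_{k=1}^Kq_k\delta_{z_k}$ on $[-2r,2r]^d$ with*
$$2K\le N,\qquad\min_kq_k\ge4\delta/K,\qquad h(f_0,p_{Q,\sigma^2I})\preccurlyeq\epsilon,$$
*such that every point of $[-r,r]^d$ is within $\sigma\sqrt d$ of some $z_k$.*

**Lemma 2** *Let $v_1,\dots,v_m$ satisfy (3.1). Let $(q_1,\dots,q_K)$ be a probability vector with $2K\le N$ and $\min_kq_k\ge4\delta/K$. Then the $v_j$ can be distributed among $K$ bins so that the total in bin $k$ lies in $[q_k/2,q_k]$.*

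Proposition 2 uses the following properties of $f_*$.

**Lemma 3** *(i) For each $k\ge0$, $|\psi^{(k)}(z)|\preccurlyeq\psi(y)+\epsilon^2$ uniformly over $|z-y|\le\ell^{-3}$.*

*(ii) The characteristic function of $u$ satisfies $|\hat u(2^j)|\ge c_1j^{-2}2^{-j\beta}$ for some $c_1>0$ and all large $j$.*

*(iii) The density $f_*$ satisfies (C1), (C2) and, under (P1), (C3)(i).*

## 5 Proof of Theorems

### 5.1 Some useful results

Write $L_n(p)=\prod_{i\le n}p(X_i)/f_0(X_i)$. We use three standard facts.

**(F1)** [7, Lemma 8.1] For every $\eta>0$, with probability at least $1-1/(n\eta^2)$,
$$\int L_n\,d\Pi\ge\Pi(\mathcal K(f_0,\eta))\,e^{-2n\eta^2}.$$

**(F2)** [10, Appendix D] For any distributions $P_0,P_1$ there is a test of $P_0$ against $\{P:h(P,P_1)\le h(P_0,P_1)/2\}$ whose error probabilities are at most $\exp\{-cnh^2(P_0,P_1)\}$. The constant $c$ is universal.

**(F3)** [5, Theorem 12.5 and Chapter 13] If a class of sets picks out at most $S$ subsets from any $n$ points, then $\Pr(\sup_A|\mathbb P_n(A)-P_0(A)|>\eta)\le8Se^{-n\eta^2/32}$. For ellipsoids, $S\le(n+1)^C$. Hence $S\le(n+1)^{Cm}$ for unions of $m$ ellipsoids.

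If $\Sigma$ has eigenvalues $s_1^2,\dots,s_d^2$, put $v(\Sigma)=\prod_i\min(s_i,1)$. The following entropy bound, proved in the Appendix, puts no restriction on $F$.

**Lemma 4** *Let $n$ be large, let $1\le K,r\le n$, and put $B_r=\{\|x\|\le r\}$. The densities $p_{F,\Sigma}$ with $v(\Sigma)\ge1/K$ can be split into at most $\exp\{CKr^d(\log n)^{d+1}\}$ classes, each of $L_1(B_r)$-diameter at most $1/n$.*

### 5.2 Proof of Theorem 1 (Part I)

The hypothesis gives $n\epsilon_n^2\to\infty$, so eventually $\log(1/\epsilon_n)\le\log n$. By Proposition 1, $\tilde\epsilon_n=\epsilon_n(\log n)^s$ satisfies $\Pi(\mathcal K(f_0,\tilde\epsilon_n))\ge e^{-n\tilde\epsilon_n^2}$. By (F1) and Fubini's theorem, a set $\mathcal A_n$ of parameters has vanishing posterior mass if there are tests $\varphi_n$ with
$$P_0^n\varphi_n\to0,\qquad e^{3n\tilde\epsilon_n^2}\int_{\mathcal A_n}P^n(1-\varphi_n)\,d\Pi\to0.\tag{5.1}$$

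We prove the rate $\bar\epsilon_n=\tilde\epsilon_n(\log n)^{(d/\tau+d+4)/2}$. Since $h\le\sqrt2$, we need only consider those $n$ with $\bar\epsilon_n\le2$. Put
$$m=\lceil n\tilde\epsilon_n^2\log n\rceil,\qquad K=m\log n.$$
Then $n\tilde\epsilon_n^2=o(m)$ and $K=o(n)$. In this part we verify (5.1) for the set $\{v(\Sigma)<1/K\}$, which we split in two. Under (C3)(ii) the constant $c_0$ is given. Otherwise it is chosen in Case 1.

*Case 1: $w_1+\dots+w_m<c_0$.* Under (C3)(ii), take $\varphi_n=0$.

Under (C3)(i), let $g_1,g_2,\dots$ be dense in the unit ball of $C_0(\mathbb R^d)$. There is an integer $k$ such that
$$\max_{l\le k}|P_0g_l-(H*N(0,\Sigma))g_l|\ge5/k\qquad\text{whenever }v(\Sigma)\le1/k.\tag{5.2}$$
If not, there would be matrices $\Sigma_k$ with $v(\Sigma_k)\to0$ and $H*N(0,\Sigma_k)\to P_0$ vaguely, hence weakly. Convergence of the characteristic functions near the origin forces $(\Sigma_k)$ to be bounded. Any limit point is singular, which contradicts (C3)(i).

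Set $c_0=1/k$. Given $w$ and $\Sigma$,
$$Pg_l-(H*N(0,\Sigma))g_l=\sum_jw_j(Y_j-EY_j),$$
where the $Y_j=(g_l*\phi_\Sigma)(\mu_j)$ are i.i.d. in $[-1,1]$. The first $m$ terms contribute at most $2c_0$ in absolute value. Also $\sum_{j>m}w_j^2\le w_m\le1/m$. By Hoeffding's inequality, the remaining terms contribute more than $c_0$ with probability at most $2e^{-mc_0^2/2}$.

By (5.2), outside a set of prior mass $2ke^{-mc_0^2/2}$ we therefore have $\max_{l\le k}|Pg_l-P_0g_l|\ge2c_0$. Reject when $\max_{l\le k}|\mathbb P_ng_l-P_0g_l|>c_0$. Both error probabilities are at most $Ce^{-cn}$ for these alternatives, so (5.1) holds.

*Case 2: $w_1+\dots+w_m\ge c_0$.* Let $A$ be the union of the ellipsoids $\{x:(x-\mu_j)'\Sigma^{-1}(x-\mu_j)\le2d\}$, $j\le m$. Markov's inequality gives $P(A)\ge c_0/2$.

Fix $r_0$ with $P_0(B_{r_0}^c)\le c_0/16$. In an eigenbasis of $\Sigma$, the part of each ellipsoid inside $B_{r_0}$ lies in a box with sides $2\min(\sqrt{2d}\,s_i,r_0)$. Its volume is thus at most $Cv(\Sigma)$. Since $f_0$ is bounded, for large $n$,
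$$P_0(A)\le c_0/16+Cm/K\le c_0/8.$$

Reject when some union $A'$ of $m$ ellipsoids has $\mathbb P_n(A')-P_0(A')>c_0/8$. The type I error tends to zero by (F3), because $m\log n=o(n)$. Acceptance implies $\mathbb P_n(A)\le c_0/4$, which has $P^n$-probability at most $e^{-nc_0^2/8}$. So (5.1) holds again.

### 5.3 Proof of Theorem 1 (Part II)

It remains to treat the set $\{v(\Sigma)\ge1/K,\ h(p,f_0)>\bar\epsilon_n\}$. Choose $r=C(\log n)^{1/\tau}$ so that $P_0(B_r^c)\le1/n$. Collapse $B_r^c$ to a single point, and let $\tilde h$ be the Hellinger distance between the resulting laws. By (2.1),
$$h^2(p,f_0)\le2\tilde h^2(p,f_0)+3/n.$$
Within one class of Lemma 4, $\tilde h^2\le2/n$.

Suppose a class contains a density $p_1$ with $h(p_1,f_0)>\bar\epsilon_n$. For large $n$ we then have $\tilde h(p_1,f_0)\ge\bar\epsilon_n/2$, and the whole class lies within $\tilde h$-distance $\tilde h(p_1,f_0)/2$ of $p_1$. Applied to the collapsed observations, (F2) gives a test against this class with errors at most $e^{-cn\bar\epsilon_n^2}$.

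The logarithm of the number of classes is at most
$$Cn\tilde\epsilon_n^2(\log n)^{d/\tau+d+3}=o(n\bar\epsilon_n^2).$$
Hence the maximum of these tests satisfies (5.1). □

### 5.4 Proof of Theorem 2

Under (a), Theorem 1 applies with $\epsilon_n=n^{-1/(2+\gamma)}(\log n)^C$, which gives (b). By Lemma 3(iii), (b) implies (c).

Assume (c), with $t\ge0$. Put $\epsilon_n=n^{-1/(2+\gamma)}(\log n)^t$ and $\mathcal B_n=\{h(p,f_*)\le\epsilon_n\}$. For large $n$, the posterior mass of $\mathcal B_n$ is at least $1/2$ with probability at least $3/4$. In particular $\Pi(\mathcal B_n)>0$. By Proposition 2 and monotonicity, $\Gamma_\beta$ is finite.

Let $n$ be large and $\eta\ge\epsilon_n$, so that $n\eta^2\ge8$. The bound in (F1) holds with probability at least $7/8$. By Markov's inequality, so does the bound $\int_{\mathcal B_n}L_n\,d\Pi\le8\Pi(\mathcal B_n)$. These three events intersect, and therefore
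$$16\,\Pi(\mathcal B_n)\ge\Pi(\mathcal K(f_*,\eta))\,e^{-2n\eta^2}.\tag{5.3}$$

Given a small $\epsilon$, take $n=\lceil\epsilon^{-2-\gamma}\ell^C\rceil$, with $C$ so large that $\epsilon_n\log^s(1/\epsilon_n)\le\epsilon$. Proposition 2 gives $\Gamma_\beta(\epsilon)\lesssim1-\log\Pi(\mathcal B_n)$.

Let $\zeta_0$ be a small constant and $\epsilon\le\zeta\le\zeta_0$. Apply (5.3) with $\eta=\zeta\log^s(1/\zeta)$, and then Proposition 1 at $\zeta$. Since $\zeta^{-\kappa/\beta}\le\epsilon^{-\gamma}\le\epsilon^{-2-\gamma}\zeta^2$, there is a constant $A>0$, independent of $\epsilon$ and $\zeta$, such that
$$\Gamma_\beta(\epsilon)\le\ell^A\{\Gamma_\beta(\zeta)+\epsilon^{-2-\gamma}\zeta^2\}.\tag{5.4}$$

Put $B=(A+1)/\gamma$ and $\chi(\epsilon)=\epsilon^\gamma\Gamma_\beta(\epsilon)/\log^{A+2B}(1/\epsilon)$. Choose $\zeta=\epsilon\ell^B$. For $\epsilon$ below some $\epsilon_0$ we have $\ell\ge2$ and $2\epsilon\le\zeta\le\zeta_0$. Then (5.4) yields
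$$\chi(\epsilon)\le\ell^{A-B\gamma}\chi(\zeta)+1\le\tfrac12\chi(\zeta)+1.$$
Iterating the map $\epsilon\mapsto\zeta$ reaches $[\epsilon_0,\zeta_0]$ in finitely many steps. On that interval $\chi$ is bounded, because $\Gamma_\beta$ is finite and monotone. So $\chi$ is bounded on $(0,\zeta_0]$, which is (a). □

### 5.5 Proof of Corollary 1

By Theorem 2, it suffices to verify the middle column of the table for large $N$ and small $\delta$, and the claim about (C3). Recall that $\Gamma\ge N/2$.

*Family 1.* Let $m=\lceil2N\log(1/\delta)\rceil$ and $J=[1/(2N),1/N]$. If $V_1,\dots,V_m\in J$, then $w\in\mathcal S(N,\delta,m)$. For exchangeable sticks, de Finetti's theorem and Jensen's inequality bound the probability of this event below by $\Pr(V_1\in J)^m\ge\exp(-m\log^CN)$.

A $\mathrm{Be}(a',b')$ variable with $a'$ fixed and $c\le b'\le Cm$ lies in $J$ with probability at least
$$cN^{-a'}e^{-2b'/N}\ge(\delta/N)^C.\tag{5.5}$$
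This covers the Pitman–Yor case.

*Family 2.* Given $k=2m$, the sticks are independent $\mathrm{Be}(\alpha,(k-j)\alpha)$ variables, so (5.5) gives the upper bound. Conversely, (3.1) requires $k\ge N/2$, which has probability at most $e^{-cN^q}$.

*Family 3.* If $k=\lceil N/\delta\rceil$, then $w\in\mathcal S(N,\delta,k)$. Conversely, at the first $j$ with $R_j\le\delta$, (3.1) gives $N/k\le R_{j-1}\le\delta+1/k$. Hence $M\ge k/2\ge(N-1)/(2\delta)$.

*Family 4.* Here $w_j=(bT)^{-1}\int_{j-1}^j(1+x/T)^{-1-1/b}dx$. In the natural order, $w_j\le R_{j-1}/(bT)$. So $T\in[N/b,N/b+1]$ implies $w\in\mathcal S(N,\delta,\lceil CN\delta^{-b}\rceil)$, and this event has probability at least $e^{-CN}$.

Conversely, the first $\lceil T\rceil$ weights are each at least $c/T$, and their sum exceeds $\delta$. One of them must be selected, so $T\gtrsim N$. The condition $R_m\le\delta$ then forces $M\ge T(\delta^{-b}-1)\gtrsim N\delta^{-b}$.

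*Family 5.* For the upper bound we may assume, by monotonicity, that $N$ is an integer and $N\ge\delta^{-b}$. Put $x_0=N^{-1/a}$ and $C_0=2a/(1-a)$. Let $k$ be the least integer with $2^k\ge(8+C_0)/\delta$. Consider the event that

- each interval $J_i=(2^{i-1}x_0,2^ix_0]$, $1\le i\le k$, contains exactly $4N$ points;
- no point exceeds $2^kx_0$;
- the points below $x_0$ sum to at most $C_0Nx_0$, which is twice their expected sum before tilting.

Select the points of $J_k,\dots,J_2$ in decreasing order. Each point of $J_i$ is at most $1/N$ times the sum of the points of $J_{i-1}$. The unselected points sum to at most $(8+C_0)Nx_0\le\delta T$. So $w\in\mathcal S(N,\delta,4Nk)$.

The intensity of $(x_0,\infty)$ is $N$, and that of each $J_i$ is at least $cN\delta^a$. Before tilting, the event therefore has probability at least $\exp\{-CN\log^2(1/\delta)\}$. On it, $T\lesssim Nx_0/\delta\le N^{1/q}$, so the tilting factor is at least $e^{-CN}$.

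For the lower bound, note that the tilted law has a bounded density with respect to the untilted law, and that $\Pr(T>x)\lesssim e^{-\lambda x^q}$. Take $C$ large. Outside an event of probability less than $e^{-M}$, we have $T\le CM^{1/q}$ and at least $2M$ points exceed $(CM)^{-1/a}$. Any $M$ weights then leave a remainder of at least $cM^{-1/b}$. Hence $\Gamma\gtrsim\delta^{-b}$.

*Condition (C3)(ii).* For families 2–4 it follows from the exponential tails of $k$ and $T$. In the Pitman–Yor case, for large $m$ and $j\le m$,
$$E(1-V_j)^m=\prod_{i=0}^{m-1}\Big(1-\frac{1-a}{\alpha+ja+1-a+i}\Big)\le e^{-(1-a)/3}.$$
By Markov's inequality, $\prod_{j\le m}(1-V_j)$ exceeds $e^{-(1-a)/6}$ with probability at most $e^{-(1-a)m/6}$. This gives (C3)(ii). Finally, family 5 has a bounded density with respect to the normalized stable law, which is the Pitman–Yor law with $\alpha=0$ [14]. □

## 6 Appendix

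**Proof of Lemma 1** Cover $[-r,r]^d$ by at most $C(r/\sigma)^d$ disjoint cubes of side $\sigma$, with union $D\subset[-2r,2r]^d$. By (C1), $h(f_0,p_{Q_\sigma,\sigma^2I})\preccurlyeq\epsilon$. A normal law centered outside $D$ puts at least half of its mass outside $[-r,r]^d$. So (2.1) and (C2) give $Q_\sigma(D^c)\preccurlyeq\epsilon^2$. Conditioning $Q_\sigma$ on $D$ therefore changes the mixture by $\preccurlyeq\epsilon^2$ in $L_1$.

Let $J=\lceil3\ell\rceil$. By Carathéodory's theorem, the part of the measure in each cube can be replaced by at most $(J+1)^d$ atoms in the closed cube, preserving the integrals of $z^k$ for $\max_ik_i\le J$. Expand $\phi_{\sigma^2I}(\cdot-z)$ in $z$ about the center of the cube. The norms of the Hermite polynomials give $\|D^k\phi_{\sigma^2I}\|_1\le\sigma^{-|k|}\sqrt{k!}$, so the term of index $k$ has $L_1$-norm at most $2^{-|k|}$. The replacement thus changes the mixture by $\lesssim2^{-J}\le\epsilon^2$ in $L_1$.

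Add the centers of the cubes to the list of atoms. The list now has $K\lesssim(r\ell/\sigma)^d=N\ell^{-d}$ points, so $2K\le N$ for small $\epsilon$. Finally, mix the measure with the uniform law on the list, giving the latter weight $4\delta$. This costs at most $8\delta$ in $L_1$. Since $h^2\le\|\cdot\|_1$, the lemma follows. □

**Proof of Lemma 2** Call $q_k$ minus the current total of bin $k$ its deficit. At step $j$, put $v_j$ into a bin with the largest deficit. Before this step the deficits sum to $R_{j-1}$, so the largest is at least $R_{j-1}/K\ge2v_j$. The chosen bin therefore keeps at least half of its deficit, and no deficit becomes negative.

Let $\rho$ be the largest final deficit. The largest deficit never increases, so every bin that was used ends with deficit at least $\rho/2$. The final deficits sum to at most $\delta$, so some bin has deficit at most $\delta/K$. That bin was used, since $q_k\ge4\delta/K$. Hence $\rho\le2\delta/K\le q_k/2$ for all $k$. □

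**Proof of Proposition 1** Use the notation of Lemma 1. Let $M=\Gamma_\beta(\epsilon)$, which we may assume finite. For $w\in\mathcal S(N,\delta,M)$, distribute the selected weights as in Lemma 2. Consider the event that

- $w\in\mathcal S(N,\delta,M)$;
- for every $k$, each atom whose weight is in bin $k$ lies within $\sigma\delta$ of $z_k$;
- $(1-\delta)\sigma^2I\le\Sigma\le\sigma^2I$.

At most $M$ atoms are constrained. By (P1), each constraint has probability at least $\exp(-\ell^C)$. With (P2), the event has prior probability at least $\exp\{-\ell^C(M+\epsilon^{-\kappa/\beta})\}$.

On this event, each constrained kernel is within $C\delta$ of $\phi_{\sigma^2I}(\cdot-z_k)$ in $L_1$. The unselected weights sum to at most $\delta$, and so do the deficits. Hence $p=p_{F,\Sigma}$ satisfies $\|p-p_{Q,\sigma^2I}\|_1\lesssim\delta$, and $h(f_0,p)\preccurlyeq\epsilon$.

Every bin carries weight at least $2\delta/K\ge\lambda:=\delta/N$. For $x\in[-r,r]^d$ and small $\epsilon$, this gives $p(x)\ge c\sigma^{-d}\lambda\ge\lambda f_0(x)$. For all other $x$, the constrained atoms give $p(x)\ge\exp(-C\|x\|^2/\sigma^2)$.

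Put $y=p/f_0$ on $\{f_0>0\}$. Then
$$P_0\log(f_0/p)=P_0(y-1-\log y)+P(f_0=0),\qquad P(f_0=0)\le h^2(f_0,p).$$
Both $y-1-\log y$ and $\log^2y$ are at most $C\log^2(1/\lambda)(\sqrt y-1)^2$ when $y\ge\lambda$, and at most $\log^2y$ when $y<\lambda$. So both integrals in the definition of $\mathcal K$ are at most
$$C\ell^2h^2(f_0,p)+C\sigma^{-4}\int_{\|x\|>r}\|x\|^4f_0(x)\,dx\preccurlyeq\epsilon^2,$$
where we used (C2) and $r^\tau=\ell^2$. □

**Proof of Lemma 3** (i) Only $|z|<1$ needs attention. Let $V(z)=1/(1-z^2)$. By induction, $|\psi^{(k)}|\lesssim V^{2k}\psi$. If $V(z)>4\ell$, this is $\lesssim e^{-V(z)/2}\le\epsilon^2$. Otherwise $1-|z|\ge1/(8\ell)$, so $|V'|\lesssim\ell^2$ between $y$ and $z$. Then $\psi(z)\lesssim\psi(y)$, and $|\psi^{(k)}(z)|\lesssim\ell^{2k}\psi(y)$.

(ii) The value $\hat u(2^j)$ is a fixed multiple of
$$\hat\psi(2^j)+\frac18\sum_{i\ge1}i^{-2}2^{-i\beta}\{\hat\psi(2^j-2^i)+\hat\psi(2^j+2^i)\}.$$
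One term equals $j^{-2}2^{-j\beta}\hat\psi(0)/8$. In all the others, the argument of $\hat\psi$ has modulus at least $2^{j-1}$. Since $\hat\psi$ decays faster than any power, their sum is negligible.

(iii) Condition (C2) is clear. Condition (C3)(i) holds because $H*N(0,\Sigma)$ has full support. Since $h^2$ is subadditive over products, it suffices to prove (C1) for $u$.

Put $\epsilon=\sigma^\beta$ and $\phi=\phi_{\sigma^2}$. Let $r$ be the largest integer strictly below $\beta$, and define
$$T=\sum_{2k\le r}\frac{(-\sigma^2/2)^k}{k!}D^{2k}.$$
On polynomials of degree at most $r$, $T$ inverts convolution with $\phi$. If $u_y$ is the Taylor polynomial of $u$ at $y$ of degree $r$, it follows that
$$(\phi*Tu)(y)-u(y)=\{\phi*T(u-u_y)\}(y).$$

By Taylor's theorem, $|D^{2k}(u-u_y)(y+z)|\le L|z|^{\beta-2k}$, where $L$ is the $(\beta-r)$-Hölder constant of $u^{(r)}$ between $y$ and $y+z$. This constant is always bounded. For $|z|\le\ell^{-3}$, Leibniz's rule and (i) give $L\preccurlyeq u(y)+\epsilon^2$. The range $|z|>\ell^{-3}$ contributes less than any power of $\epsilon$. Hence
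$$|\phi*Tu-u|\preccurlyeq\epsilon u+\epsilon^2.$$

By (i) again, $|Tu-u|\preccurlyeq\sigma^2(u+\epsilon^2)$, so $Tu\ge-\epsilon^2$ for small $\sigma$. Thus $\tilde u=\phi*(Tu)_+$ also satisfies $|\tilde u-u|\preccurlyeq\epsilon u+\epsilon^2$. Considering $u\le\epsilon$ and $u>\epsilon$ separately,
$$(\sqrt{\tilde u}-\sqrt u)^2\le\min\{|\tilde u-u|,\ (\tilde u-u)^2/u\}\preccurlyeq\epsilon^2.$$
The function $Tu$ is bounded and vanishes outside $[-1,1]$, so $\int_{|y|>2}\tilde u\le\epsilon^2$. Therefore $\|\sqrt{\tilde u}-\sqrt u\|_2\preccurlyeq\epsilon$. Normalizing $(Tu)_+$ to a density at most doubles this distance. □

**Proof of Proposition 2** In Steps 1–3 we fix parameters for which $p=p_{F,\Sigma}$ satisfies $h(p,f_*)\le\epsilon$. No constant depends on these parameters.

*Step 1: the covariance is small.* Let $j$ be the largest integer with $c_1j^{-2}2^{-j\beta}\ge3\epsilon$. Then $2^{-j}\preccurlyeq\epsilon^{1/\beta}$. Since $\|p-f_*\|_1\le2\epsilon$, Lemma 3(ii) gives, for each coordinate vector $e_i$,
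$$\exp(-4^j\Sigma_{ii}/2)\ge|\hat p(2^je_i)|\ge\epsilon.$$
Hence $\operatorname{tr}\Sigma\le\sigma^2$, where $\sigma=\epsilon^{1/\beta}\ell^{C_1}$ for a fixed $C_1$.

*Step 2: heavy atoms have little total weight.* Let $E_j$ be the ball of radius $2\sigma$ about $\mu_j$. Its $N(\mu_j,\Sigma)$-probability is at least $3/4$. Call an atom of positive weight *heavy* if $w_j>4P_*(E_j)$, and *light* otherwise.

Let $\omega$ be the total weight of the heavy atoms, and let $A$ be the union of their balls. Then $P(A)\ge3\omega/4$ and $P_*(A)\le\omega/4$. By (2.1),
$$\omega\le8\epsilon^2.\tag{6.1}$$

*Step 3: the light atoms break the stick slowly.* Let $40\epsilon^2\le t\le1/2$. As $u$ is even, there is a $y\ge0$ with $P_*(x_1>y)=t$. By (2.1), $P(x_1>y)\ge t/2-\epsilon^2$.

A kernel whose center has first coordinate at most $y-\sigma\ell$ gives mass at most $e^{-\ell^2/2}\le\epsilon^2$ to $\{x_1>y\}$. With (6.1), the light atoms whose first coordinate exceeds $y-\sigma\ell$ therefore have total weight at least $t/2-10\epsilon^2\ge t/4$.

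Their balls lie in $\{x_1>y-2\sigma\ell\}$. On this set $f_*\preccurlyeq\psi(y)+\epsilon^2$, by Lemma 3(i) and because $\psi$ decreases on $[0,\infty)$. Averaging the bound $\psi(y)\preccurlyeq\psi(z)+\epsilon^2$ over $z\in[y,y+\ell^{-3}]$ gives $\psi(y)\preccurlyeq t$. So each of these atoms has weight $\preccurlyeq\sigma^dt$.

We conclude that there is a $\Lambda=\sigma^d\ell^{C_2}$ such that every light weight is at most $\Lambda$, and
$$\text{the light weights not exceeding }\Lambda t\text{ sum to at least }t/4,\qquad40\epsilon^2\le t\le1/2.\tag{6.2}$$

List the light weights as $v_1\ge v_2\ge\cdots$, with remainders $R_j$ as in (3.1). We claim that
$$v_j\le8\Lambda R_{j-1}\qquad\text{whenever }R_{j-1}\ge10\epsilon^2.\tag{6.3}$$
Put $t=v_j/(2\Lambda)\le1/2$. We must show that $R_{j-1}\ge t/4$. This is immediate if $t<40\epsilon^2$. Otherwise it follows from (6.2), because light weights not exceeding $v_j/2$ come later in the list.

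*Step 4: few breaks are needed.* Let $U=\{x_1>2\}$ and $b=H(U)>0$. Every atom of positive weight in $U$ is heavy. So $h(p,f_*)\le\epsilon$ implies $F(U)\le8\epsilon^2$.

Put $m=1-\log\Pi(h(p,f_*)\le\epsilon)$, which we may assume finite. Let $\lambda=m/\epsilon^2$ and $Z=\sum_j\min(1,\lambda w_j)$. Markov's inequality for $e^{-\lambda F(U)}$ gives
$$\Pr(F(U)\le8\epsilon^2\mid w)\le e^{8m}\prod_j\{1-b(1-e^{-\lambda w_j})\}\le e^{8m-bZ/2}.$$
Hence the event $\{h(p,f_*)\le\epsilon,\ Z\le20m/b\}$ has prior probability at least $e^{1-m}-e^{-2m}\ge e^{-m}$.

On this event, at most $20m/b$ weights exceed $1/\lambda$, and the others sum to at most $20\epsilon^2/b$. By (6.1), $R_j\le\delta:=28\epsilon^2/b$ for some $j\le20m/b$. Stop at the first such $j$. By (6.3), $w\in\mathcal S(1/(8\Lambda),\delta,\lceil20m/b\rceil)$. Consequently
$$\Gamma(1/(8\Lambda),\delta)\le\lceil20m/b\rceil.$$
For large $s$ we have $(\epsilon\ell^s)^{-d/\beta}\le1/(8\Lambda)$ and $(\epsilon\ell^s)^2\ge\delta$. Monotonicity of $\Gamma$ completes the proof. □

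**Proof of Lemma 4** Truncate the eigenvalues of $\Sigma$ at one to obtain $\Sigma'$. Then $K^{-2}I\le\Sigma'\le I$ and $\det\Sigma'\ge K^{-2}$. The matrices between $0$ and $I$ have a $K^{-2}/4$-net in operator norm with at most $n^C$ elements. An element $\Sigma''$ nearest to $3\Sigma'/4$ satisfies $\Sigma'/2\le\Sigma''\le\Sigma'\le\Sigma$. Thus $p_{F,\Sigma}=p_{F*N(0,\Sigma-\Sigma''),\Sigma''}$.

Fix $\Sigma''$ and change variables to $y=(\Sigma'')^{-1/2}x$, which preserves $L_1$-distances. The densities take the form $q=p_{F',I}$. The ball $B_r$ becomes an ellipsoid with semi-axes at least one and volume at most $CKr^d$. It is covered by at most $CKr^d$ unit cubes.

By Fourier inversion, $|D^kq|\le(2^{|k|}k!)^{1/2}$. In the Taylor series of $q$ about the center of a cube, the coefficients are therefore bounded, and the term of index $k$ is at most $2^{-|k|/2}$ on the cube. Keep the terms with $\max_ik_i\le C\log n$, and round their coefficients to multiples of $n^{-C}$. For large $C$ this determines $q$ on the cube to within $n^{-d-3}$. There are at most $\exp\{C(\log n)^{d+1}\}$ outcomes per cube. Group the densities according to $\Sigma''$ and the outcomes on all cubes. □

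**Proof of Remark 2** The example is in the spirit of [2]. Put $W=\sum_{k\ge0}2^{-k-1}W_k$ and $G=\sum_{k\ge0}2^{-k-1}G_k$. Let $W_0$ be a Dirichlet process law and let $G_0$ satisfy (P2). This ensures the two stated conditions. For $k\ge1$, let $W_k$ give $m_k$ equal weights, and let $G_k$ be the point mass at $\sigma_k^2I$.

Let $I_n(i,j)$ be the integral of $L_n$ under the component $(W_i,G_j)$. Splitting according to whether the $n$ observations use distinct atoms gives
$$I_n(i,j)=\pi_n(i)J_n(j)+r_n(i,j).$$
Here $\pi_n(i)$ is the prior probability of distinct atoms, and $J_n(j)=\int L_n(\phi_{I+\Sigma})\,dG_j$. The term $r_n(i,j)$ is nonnegative and has mean $1-\pi_n(i)$. The following limits hold in probability.

- Fix $i,j$ and let $n\to\infty$. Then $\pi_n(i)\to0$. Also $I_n(i,j)\to0$ and $J_n(j)\to0$, because the corresponding priors give no mass to $f_0$.
- Fix $n$ and let $m_i\to\infty$. Then $\pi_n(i)\to1$ and $r_n(i,j)\to0$.
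- Fix $n$ and let $\sigma_j\to0$. Then $J_n(j)\to1$. Also $r_n(i,j)\to0$, because the observations are distinct.

Choose $n_k$, then $m_k$, then $\sigma_k$, recursively. Each stage involves finitely many constraints, relating to $n_1,\dots,n_k$, and their failure probabilities can be made summable. We can thus arrange that $m_k\sigma_k^d\to0$ and that, with probability tending to one,
$$I_{n_k}(k,k)\ge1/2,\qquad I_{n_k}(i,j)\le8^{-k}\quad\text{whenever }\min(i,j)<k.$$
The components with $i,j\ge k$ have total prior mass $4^{-k}$, and a quarter of it belongs to $(k,k)$. By Markov's inequality, the posterior mass of $(k,k)$ at sample size $n_k$ does not tend to zero. Every density in that component puts mass at least $1/2$ on a set of volume $O(m_k\sigma_k^d)$. These densities stay bounded away from $f_0$ in the Hellinger distance. □

## References

[1] Bariletto, N., and Walker, S. G. Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389, 2026.

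[2] Barron, A., Schervish, M. J., and Wasserman, L. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27 (1999), 536–561.

[3] Castillo, I. Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2 (2008), 1281–1299.

[4] de Jonge, R., and van Zanten, H. Adaptive nonparametric Bayesian inference using location-scale mixture priors. *Ann. Statist.* 38 (2010), 3300–3320.

[5] Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer, New York, 1996.

[6] Fuentes-García, R., Mena, R. H., and Walker, S. G. A new Bayesian nonparametric mixture model. *Comm. Statist. Simulation Comput.* 39 (2010), 669–682.

[7] Ghosal, S., Ghosh, J. K., and van der Vaart, A. Convergence rates of posterior distributions. *Ann. Statist.* 28 (2000), 500–531.

[8] Ghosal, S., and van der Vaart, A. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29 (2001), 1233–1263.

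[9] Ghosal, S., and van der Vaart, A. Posterior convergence rates of Dirichlet mixtures at smooth densities. *Ann. Statist.* 35 (2007), 697–723.

[10] Ghosal, S., and van der Vaart, A. *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press, 2017.

[11] Gil-Leyva, M. F., and Mena, R. H. Stick-breaking processes with exchangeable length variables. *J. Amer. Statist. Assoc.* 118 (2023), 537–550.

[12] Kruijer, W., Rousseau, J., and van der Vaart, A. Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.* 4 (2010), 1225–1257.

[13] Lijoi, A., Mena, R. H., and Prünster, I. Controlling the reinforcement in Bayesian non-parametric mixture models. *J. R. Stat. Soc. Ser. B* 69 (2007), 715–740.

[14] Pitman, J., and Yor, M. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25 (1997), 855–900.

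[15] Scricciolo, C. Adaptive Bayesian density estimation using Pitman–Yor or normalized inverse-Gaussian process kernel mixtures. arXiv:1210.8094. Revised version in *Bayesian Anal.* 9 (2014), 475–520.

[16] Shen, W., and Ghosal, S. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. Preprint, 2011.

[17] Shen, W., Tokdar, S. T., and Ghosal, S. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100 (2013), 623–640.
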